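# Sparse disjointed recovery off the grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many continuous linear measurements total variation minimization needs to recover all $s$-sparse $d$-disjointed measures on a compact set $X\subseteq\mathbb R^k$. If $P$ is the largest size of a $d$-disjointed subset of $X$ and $2\le s\le P$, the answer has order $s\ln(eP/s)$. The constants depend only on $k$, and they are absolute when $P\ge k^ks$. Thus, for this convex program, the two structures together can be far cheaper than either one alone. In fixed dimension, the order is unchanged if only spikes with different signs are kept apart. Nonnegative $s$-sparse measures need no separation: $(k+1)(2s+1)$ exact measurements suffice, which is asymptotically sharp on a cube when $s,k\to\infty$ with $k$ a power of two. As a by-product, we construct $s$-neighborly $k$-manifolds in dimension $2s(2k+1)$, answering a question of Perles up to a constant factor.

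*Key words and phrases:* sparse measures, disjointed measures, simultaneously structured models, total variation minimization, super-resolution, compressive sensing, neighborly embeddings.

## 1 Introduction and Main Result

This article concerns the recovery of a complex measure $\mu$ on a compact set $X\subseteq\mathbb R^k$ from measurements
$$\mathbf A\mu:=\Big(\int_Xa_i\,d\mu\Big)_{i=1}^m ,$$
where the $a_i$ are real-valued continuous functions that we are free to design. We say that $\mathbf A$ *recovers* $\mu$ if $\mu$ is the unique solution of
$$\text{minimize }\|\nu\|_{TV}\quad\text{subject to }\mathbf A\nu=\mathbf A\mu,\tag{TV}$$
where $\|\nu\|_{TV}:=|\nu|(X)$. For a finite set $X$, this is $\ell_1$-minimization.

Consider a measure $\mu=\sum_jz_j\delta_{\mathbf x^j}$ with distinct $\mathbf x^j$ and nonzero $z_j$. It is *$s$-sparse* if it has at most $s$ spikes, and *$d$-disjointed* if $\|\mathbf x^i-\mathbf x^j\|_\infty>d$ for $i\ne j$. It is *weakly $d$-disjointed* if this inequality is only required when the signs $z_i/|z_i|$ and $z_j/|z_j|$ differ. We write $P$ for the largest size of a $d$-disjointed subset of $X$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

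Foucart, Minner, and Needham [5] asked whether knowing both sparsity and disjointedness reduces the number of measurements. On the grid $X=[\![1:N]\!]$, their answer is negative for noninflating measurements and robust recovery in $\ell_2^N$. This norm treats the displacement of a spike by one grid point as a gross error. Their lower bound therefore diverges as the grid is refined, whereas (TV) recovers disjointed measures on a continuum from finitely many measurements [2]. We take up their question for (TV), on and off the grid.

Let $m_{\mathsf{spa\&dis}}$ be the least $m$ for which some $\mathbf A$ recovers all $s$-sparse $d$-disjointed measures. Define $m_{\mathsf{spa\&weak}}$, $m_{\mathsf{pos}}$, and $m_{\mathsf{pos\&dis}}$ likewise for the $s$-sparse measures that are, respectively, weakly $d$-disjointed, nonnegative, and both nonnegative and $d$-disjointed.

**Theorem 1.** Let $X\subseteq\mathbb R^k$ be compact, let $d>0$, and let $2\le s\le P$. Then
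$$c\,s\ln\Big(e\frac Ps\Big)\le m_{\mathsf{spa\&dis}}\le C\,s\Big(k\ln(2k)+\ln\frac Ps\Big),\tag{1}$$
$$m_{\mathsf{spa\&dis}}\le m_{\mathsf{spa\&weak}}\le C\,sk\Big(k+\ln\frac Ps\Big),\tag{2}$$
$$m_{\mathsf{pos\&dis}}\le m_{\mathsf{pos}}\le(k+1)(2s+1).\tag{3}$$
If $X$ is the closure of its interior, then $m_{\mathsf{spa\&dis}}\ge m_{\mathsf{pos\&dis}}\ge s(k+1)$. If in addition $k$ is a power of two, then $m_{\mathsf{pos}}\ge k(2s-\log_2(s+1))$.

By (1), we have $m_{\mathsf{spa\&dis}}\asymp s\ln(eP/s)$ in every fixed dimension, and uniformly in the dimension when $P\ge k^ks$. In comparison, disjointedness alone requires at least $P$ measurements. Sparsity alone requires order $s\ln(eN/s)$ when $X$ has $N$ points, and no finite number suffices when $X$ is infinite (let $d\to0$). So the benefit of simultaneity is unbounded. On a one-dimensional grid with $P\asymp s\ln(N/s)$ and $N/s$ large, for instance, each structure costs order $s\ln(N/s)$, while the two together cost order $s\ln\ln(N/s)$. This does not conflict with the lower bound of [5]. The measurements behind (1) are noninflating and the recovery is robust, but the error is measured after blurring at scale $d$.

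The other two estimates show where the benefit comes from. By (2), in fixed dimension it is entirely due to the separation of spikes with different signs. When all signs agree and $X$ is a cube, disjointedness saves at most a factor $2+1/s$. In that case we also obtain $m_{\mathsf{pos}}=(2+o(1))sk$ as $s,k\to\infty$ with $k$ a power of two.

Earlier guarantees for (TV) with few measurements address one measure at a time. Tang, Bhaskar, Shah, and Recht [15] treat $k=1$ and random signs with order $s\ln(s)\ln(P)$ Fourier samples. Poon, Keriven, and Peyré [12] allow arbitrary signs and dimensions, with extra logarithms and a higher power of $k$. The uniform guarantee of [8] uses a nonconvex decoder and, up to logarithms, order $s^2k$ random Fourier measurements. The bound (1) is uniform over the model and is optimal in the ranges just described, but our measurements are not Fourier samples.

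For nonnegative measures on the line, $2s+1$ moments classically suffice, see [4]. In higher dimension, the problem is tied to a question raised by Perles in 1982. A manifold in $\mathbb R^m$ is *$s$-neighborly* if any $s$ of its points form its exact contact set with a supporting hyperplane. Perles asked for the least $m$ admitting such a manifold of dimension $k$. A dimension count gives a lower bound of order $sk$, see [9, 16]. The best upper bound known to us is $2s(s-1)k$, due to Kalai and Wigderson [9]. Theorem 10 lowers it to $2s(2k+1)$.

Some limitations should be noted. On a cube, our bounds for $m_{\mathsf{spa\&dis}}$ may differ by a factor of order $\ln(2k)$ when $P<k^ks$, and those for $m_{\mathsf{spa\&weak}}$ differ by a factor of order $k$. The estimates (2) and (3) concern exact data only. We make no claim about the cost of solving (TV) on a continuum.

Section 2 introduces the blurring map, which Section 3 uses to prove a stable and robust form of the upper bound in (1). Section 4, which is independent of these two, establishes (2), (3), and the result on neighborly manifolds. The lower bounds are collected in Section 5.

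## 2 Preliminary Considerations on Blurred Measures

In this section and the next, we rescale $X$ so that $d=8$. Let $b(\tau):=\exp(-1/(4-\tau^2))$ for $|\tau|<2$ and $b(\tau):=0$ otherwise. We define smooth maps into the unit spheres of $\ell_2(\mathbb Z)$ and $\ell_2(\mathbb Z^k)$ by
$$\varphi(\tau):=\frac{(b(\tau-j))_{j\in\mathbb Z}}{\big(\sum_jb(\tau-j)^2\big)^{1/2}},\qquad\psi(\mathbf x):=\varphi(x_1)\otimes\cdots\otimes\varphi(x_k).$$
The blurred version of a measure $\mu$ is $\Psi\mu:=\int\psi\,d\mu$.

The vector $\psi(\mathbf x)$ and all its derivatives are supported on the block
$$B(\mathbf x):=\{\mathbf j\in\mathbb Z^k:\|\mathbf j-\mathbf x\|_\infty<2\}.$$
Only the finite set $J$ of lattice points within $\ell_\infty$-distance $4$ of $X$ will be involved. If $S$ is $d$-disjointed, the triangle inequality shows that
$$\text{each block }B(\mathbf x)\text{ meets at most one of the blocks }B(\mathbf x'),\ \mathbf x'\in S.\tag{4}$$
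In particular, the latter blocks are disjoint, so $\|\Psi\mu\|_2=\|\mathbf z\|_2$ for any $d$-disjointed $\mu=\sum_jz_j\delta_{\mathbf x^j}$.

The point of the next statement is that its constants do not depend on $k$. We write $\partial_{\mathbf v}$ for the derivative along $\mathbf v$.

**Fact 2.** For all $\mathbf x,\mathbf x',\mathbf v\in\mathbb R^k$, the vectors $\psi(\mathbf x)$ and $\partial_{\mathbf v}\psi(\mathbf x)$ are orthogonal, and
$$0\le\langle\psi(\mathbf x),\psi(\mathbf x')\rangle\le\exp(-c\|\mathbf x-\mathbf x'\|_2^2),\tag{5}$$
$$c\|\mathbf v\|_2\le\|\partial_{\mathbf v}\psi(\mathbf x)\|_2\le C\|\mathbf v\|_2,\qquad\|\partial^2_{\mathbf v}\psi(\mathbf x)\|_2\le C\|\mathbf v\|_2^2.\tag{6}$$

*Proof.* Since $(\ln b)''<0$ on $(-2,2)$, the function $\ln(\varphi_{j+1}/\varphi_j)$ has a positive derivative on its domain $(j-1,j+2)$. Hence $\varphi$ is injective and $\varphi'$ never vanishes. The quotient $\|\varphi(\tau)-\varphi(\tau')\|_2/|\tau-\tau'|$, extended by $\|\varphi'(\tau)\|_2$ on the diagonal, is thus continuous and positive. It is invariant under simultaneous integer shifts, so it is bounded away from zero for $|\tau-\tau'|\le4$. In this range,
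$$\langle\varphi(\tau),\varphi(\tau')\rangle=1-\tfrac12\|\varphi(\tau)-\varphi(\tau')\|_2^2\le\exp(-c|\tau-\tau'|^2).$$
Outside this range the inner product vanishes. Multiplying over the coordinates gives (5).

Next, $\varphi'(\tau)\perp\varphi(\tau)$ implies that $\psi$, the $\partial_i\psi$, and the $\partial_i\partial_j\psi$ with $i<j$ are pairwise orthogonal. Moreover, $c\le\|\varphi'\|_2\le C$ and $\|\varphi''\|_2\le C$ by periodicity. So (6) follows from
$$\partial_{\mathbf v}\psi=\sum_iv_i\partial_i\psi,\qquad\partial^2_{\mathbf v}\psi=\sum_iv_i^2\partial_i^2\psi+2\sum_{i<j}v_iv_j\partial_i\partial_j\psi,$$
using the triangle inequality on the sum of the $v_i^2\partial_i^2\psi$ and orthogonality on the other two sums. □

Given a finite set $\mathcal D\subseteq\mathbb R^J$, let $\|\mathbf w\|_{\mathcal D}$ be the infimum of $\sum|\lambda_{\mathbf u}|$ over all representations $\mathbf w=\sum_{\mathbf u\in\mathcal D}\lambda_{\mathbf u}\mathbf u$ with complex coefficients. The following lemma replaces the continuum of positions by a finite dictionary without any discretization error.

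**Lemma 3.** There is a set $\mathcal D\subseteq\mathbb R^J$ of size at most $(Ck)^kP$ such that each of its elements has $\ell_2$-norm at most $C$ and is supported on a block, and such that
$$\|\partial^r_{\mathbf v}\psi(\mathbf x)\|_{\mathcal D}\le4\|\mathbf v\|_2^r\qquad\text{for all }r\in\{0,1,2\},\ \mathb{}\mathbf v\in\mathbb R^k,\ \mathbf x\in X+[-1,1]^k.\tag{7}$$

*Proof.* The restrictions to $[0,1]$ of the coordinates of $\varphi,\varphi',\varphi''$ span a finite-dimensional space $E$. So there is an absolute constant $\Lambda$ with $\max|p'|\le\Lambda\max|p|$ for all $p\in E$. Set $n:=\lceil\Lambda k\rceil$.

The cubes of radius $8$ centered on a maximal $d$-disjointed subset of $X$ cover $X$. Hence $X+[-1,1]^k$ meets at most $20^kP$ closed unit lattice cubes. Let $\Gamma$ be the set of points of $n^{-1}\mathbb Z^k$ in these cubes, and let $V$ be a $1/4$-net of the Euclidean unit sphere with size at most $9^k$. We take
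$$\mathcal D:=\{\partial^r_{\mathbf v}\psi(\mathbf x):r\in\{0,1,2\},\ \mathbf v\in V,\ \mathbf x\in\Gamma\}.$$

Only (7) needs justification. Let $\mathbf g\in\mathbb R^J$ satisfy $|\langle\mathbf g,\mathbf u\rangle|\le1$ for all $\mathbf u\in\mathcal D$. Fix $r$ and $\mathbf v\in V$, and consider $p:=\langle\mathbf g,\partial^r_{\mathbf v}\psi\rangle$ on one of the lattice cubes. In each variable, $p$ is a translate of an element of $E$, so $\max|\partial_ip|\le\Lambda\max|p|$ on the cube. Comparison with the nearest point of $\Gamma$ gives
$$\max|p|\le1+\frac{k\Lambda}{2n}\max|p|,\qquad\text{hence}\quad\max|p|\le2.$$
The norm of a linear or quadratic form is at most twice its largest absolute value on a $1/4$-net. Thus $|\langle\mathbf g,\partial^r_{\mathbf v}\psi(\mathbf x)\rangle|\le4$ for every unit vector $\mathbf v$, and (7) follows from the bipolar theorem. □

## 3 Sufficient Number of Measurements for Disjointed Spikes

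We now take $\mathbf A=\mathbf G\Psi$, where $\mathbf G\in\mathbb R^{m\times J}$ has independent centered Gaussian entries of variance $1/m$. The functions $a_i=(\mathbf G\psi)_i$ are then independent smooth Gaussian fields. The property of $\mathbf G$ that we need comes from Maurey's empirical method, used as in Oliveira's transfer principle [11].

**Proposition 4.** Let $t\ge1$ be an integer and let $m\ge Ct\ln(e+\operatorname{card}(\mathcal D)/t)$. With probability at least $1-2\exp(-cm)$, every $\mathbf w$ in the complex span of $\mathcal D$ satisfies
$$\frac12\|\mathbf w\|_2^2-\frac Ct\|\mathbf w\|_{\mathcal D}^2\le\|\mathbf G\mathbf w\|_2^2\le\frac32\|\mathbf w\|_2^2+\frac Ct\|\mathbf w\|_{\mathcal D}^2.\tag{8}$$

*Proof.* On a fixed real subspace of dimension at most $t$, and hence on its complexification, the inequalities
$$\tfrac12\|\boldsymbol\xi\|_2^2\le\|\mathbf G\boldsymbol\xi\|_2^2\le\tfrac32\|\boldsymbol\xi\|_2^2\tag{9}$$
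fail with probability at most $2\exp(-cm+Ct)$, see [7, Theorem 9.9]. The set $\mathcal D$ has at most $(e+e\operatorname{card}(\mathcal D)/t)^t$ subsets of size at most $t$. By a union bound, (9) holds with the stated probability for all combinations of at most $t$ elements of $\mathcal D$.

Fix such a matrix $\mathbf G$. Write $\mathbf w=\sum\lambda_{\mathbf u}\mathbf u\neq\mathbf 0$ with $R:=\sum|\lambda_{\mathbf u}|=\|\mathbf w\|_{\mathcal D}$. Let $\boldsymbol\xi$ be the average of $t$ independent random vectors, each equal to $R\operatorname{sgn}(\lambda_{\mathbf u})\mathbf u$ with probability $|\lambda_{\mathbf u}|/R$. We have $\mathbb E\boldsymbol\xi=\mathbf w$, and both $\|\mathbf u\|_2$ and $\|\mathbf G\mathbf u\|_2$ are at most $C$ on $\mathcal D$. Therefore
$$0\le\mathbb E\|\boldsymbol\xi\|_2^2-\|\mathbf w\|_2^2\le\frac{CR^2}t,\qquad0\le\mathbb E\|\mathbf G\boldsymbol\xi\|_2^2-\|\mathbf G\mathbf w\|_2^2\le\frac{CR^2}t.$$
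Taking expectations in (9) yields (8). □

For data $\mathbf y$ with $\|\mathbf y-\mathbf A\mu\|_2\le\varepsilon$, we replace the constraint in (TV) by $\|\mathbf y-\mathbf A\nu\|_2\le\varepsilon$. Any minimizer $\nu$ then obeys
$$\|\nu\|_{TV}\le\|\mu\|_{TV}\qquad\text{and}\qquad\|\mathbf A(\nu-\mu)\|_2\le2\varepsilon.\tag{10}$$
The two error measures below, and the use of a function with quadratic peaks at the spikes, are modeled on [1]. The distance $\operatorname{dist}$ is Euclidean.

**Theorem 5.** Let $1\le s\le P$ and let $m\ge Cs(k\ln(2k)+\ln(P/s))$. With probability at least $1-2\exp(-cm)$, the following holds for all $s$-sparse $d$-disjointed measures $\mu_0$, where $S$ denotes the support of $\mu_0$. The measurements are noninflating, in the sense that $\|\mathbf A\mu_0\|_2\le2\|\Psi\mu_0\|_2$. Moreover, for all $\varepsilon\ge0$ and all measures $\mu,\nu$ on $X$ satisfying (10),
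$$\|\Psi(\nu-\mu)\|_2+\frac1{\sqrt s}\int\min\Big\{1,\frac{\operatorname{dist}(\mathbf x,S)^2}{d^2}\Big\}\,d|\nu|(\mathbf x)\le C\Big(\frac{\|\mu-\mu_0\|_{TV}}{\sqrt s}+\varepsilon\Big).\tag{11}$$
In particular, $\mathbf A$ recovers every $s$-sparse $d$-disjointed measure.

*Proof.* By Lemma 3, we may apply Proposition 4 with $t$ equal to a large absolute multiple of $s$. Write $\mu_0=\sum_jz_j\delta_{\mathbf x^j}$. From (7) we get $\|\Psi\mu_0\|_{\mathcal D}\le4\|\mathbf z\|_1\le4\sqrt s\,\|\Psi\mu_0\|_2$, so the upper estimate in (8) gives the noninflating property.

To prove (11), we set
$$\mathbf w:=\Psi(\nu-\mu),\qquad\rho:=\|\mu-\mu_0\|_{TV},\qquad I:=\int\min\{1,\operatorname{dist}(\mathbf x,S)^2\}\,d|\nu|(\mathbf x).$$
We first bound $I$. Consider
$$\eta(\mathbf x):=\sum_j\overline{\operatorname{sgn}(z_j)}\,\langle\psi(\mathbf x^j),\psi(\mathbf x)\rangle.$$
By (4), this sum has at most one nonzero term. So $\eta(\mathbf x^j)=\overline{\operatorname{sgn}(z_j)}$, and (5) gives $|\eta(\mathbf x)|\le\exp(-c\operatorname{dist}(\mathbf x,S)^2)$. Since the $\psi(\mathbf x^j)$ are orthonormal, we also have $|\int\eta\,d(\nu-\mu)|\le\sqrt s\,\|\mathbf w\|_2$. Using (10) and $\int\eta\,d\mu_0=\|\mu_0\|_{TV}$, we obtain
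$$cI\le\|\nu\|_{TV}-\operatorname{Re}\int\eta\,d\nu\le\|\mu\|_{TV}-\operatorname{Re}\int\eta\,d\mu+\sqrt s\,\|\mathbf w\|_2\le2\rho+\sqrt s\,\|\mathbf w\|_2.\tag{12}$$

We next bound $\|\mathbf w\|_{\mathcal D}$. Let $T_j$ be the complex span of $\psi(\mathbf x^j),\partial_1\psi(\mathbf x^j),\dots,\partial_k\psi(\mathbf x^j)$. If $\mathbf x=\mathbf x^j+\mathbf v$ with $\|\mathbf v\|_2\le1$, then
$$\psi(\mathbf x)=\psi(\mathbf x^j)+\partial_{\mathbf v}\psi(\mathbf x^j)+\int_0^1(1-\tau)\,\partial^2_{\mathbf v}\psi(\mathbf x^j+\tau\mathbf v)\,d\tau,$$
and the last term has $\mathcal D$-norm at most $2\|\mathbf v\|_2^2$ by (7). For all other $\mathbf x\in X$, we use $\|\psi(\mathbf x)\|_{\mathcal D}\le4$. We integrate against $\nu$, and we note that $\Psi\mu_0\in\sum_jT_j$ and $\|\Psi(\mu-\mu_0)\|_{\mathcal D}\le4\rho$. This produces a decomposition
$$\mathbf w=\sum_j\mathbf w^j+\mathbf r,\qquad\mathbf w^j\in T_j,\qquad\|\mathbf r\|_{\mathcal D}\le4I+4\rho.$$
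Fact 2 and (7), applied to real and imaginary parts, give $\|\mathbf w^j\|_{\mathcal D}\le C\|\mathbf w^j\|_2$. The blocks $B(\mathbf x^j)$ being disjoint, $\mathbf w^j$ is the restriction of $\mathbf w-\mathbf r$ to $B(\mathbf x^j)$. By (4), the support of an element of $\mathcal D$ meets at most one of these blocks. Consequently,
$$\sum_j\|\mathbf w^j\|_2\le\sum_j\|\mathbf w_{B(\mathbf x^j)}\|_2+\sum_j\|\mathbf r_{B(\mathbf x^j)}\|_2\le\sqrt s\,\|\mathbf w\|_2+C\|\mathbf r\|_{\mathcal D}.$$
Together with (12), this shows that $\|\mathbf w\|_{\mathcal D}\le C(\sqrt s\,\|\mathbf w\|_2+\rho)$.

The lower estimate in (8) and $\|\mathbf G\mathbf w\|_2\le2\varepsilon$ now imply
$$\frac12\|\mathbf w\|_2^2\le4\varepsilon^2+\frac Ct\big(s\|\mathbf w\|_2^2+\rho^2\big).$$
For $t/s$ large enough, it follows that $\|\mathbf w\|_2\le C(\rho/\sqrt s+\varepsilon)$. Inserting this into (12) proves (11).

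Finally, if $\mu=\mu_0$ and $\varepsilon=0$, then (11) says that $\nu$ is supported on $S$ and that $\Psi\nu=\Psi\mu$. Hence $\nu=\mu$. □

## 4 Sufficient Number of Measurements for Clustered Spikes

When spikes may come arbitrarily close to each other, the previous argument no longer applies. We instead send the measure to the real line through maps $h_1,\dots,h_L$ and record $\mathcal O(s)$ moments of each image.

Kalai and Wigderson [9] do this with linear maps, and they need $L$ of order $sk$. We use nonlinear maps, for which $L$ can be independent of $s$. This is suggested by Kolmogorov's superposition theorem [10] and its interpretation by Sternfeld [14] in terms of separation of measures. Below, $h_*\lambda$ denotes the image of a measure $\lambda$ under a map $h$.

**Lemma 6.** Let $L\ge k+1$ and $t\ge1$. There are real polynomials $h_1,\dots,h_L$ and $\omega_1,\dots,\omega_L$ on $\mathbb R^k$ with the following properties.

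(i) On $X$, one has $|h_\ell|<1/2$ and $\omega_\ell>0$ for all $\ell$, and the Jacobian matrix of $(h_1,\dots,h_k)$ is invertible.

(ii) Every set $U\subseteq\mathbb R^k$ of size at most $t$ satisfies
$$\sum_{\ell=1}^L\big(\operatorname{card}(U)-\operatorname{card}(h_\ell(U))\big)\le k\operatorname{card}(U).\tag{13}$$

(iii) The only $t$-sparse measure $\lambda$ with $(h_\ell)_*(\omega_\ell\lambda)=0$ for all $\ell$ is $\lambda=0$.

*Proof.* Let $W$ be the space of $2L$-tuples of real polynomials of degree at most $t$. Condition (i) defines a nonempty open subset of $W$. So it is enough to show that (ii) and (iii) hold almost everywhere on $W$.

We rely on the following observation. Let $M$ be a smooth manifold and let $F:M\times W\to\mathbb R^n$ be smooth, with $F(\xi,\cdot)$ linear and onto for each $\xi\in M$. Then $F^{-1}(\mathbf 0)$ is a manifold of dimension $\dim M+\dim W-n$. If $n>\dim M$, its projection on $W$ therefore has measure zero.

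Fix $u\in[\![1:t]\!]$ and partitions $\pi_1,\dots,\pi_L$ of $[\![1:u]\!]$, where $\pi_\ell$ has $n_\ell$ classes. There are finitely many such choices. Given distinct points $\mathbf x^1,\dots,\mathbf x^u$, consider the requirement that
$$\text{for every }\ell,\text{ the map }i\mapsto h_\ell(\mathbf x^i)\text{ is constant on each class of }\pi_\ell.\tag{14}$$
It consists of $\sum_\ell(u-n_\ell)$ linear equations on $W$. These are independent, because polynomials of degree at most $t$ interpolate arbitrary values at $u$ distinct points. The points range over a manifold of dimension $uk$. So, for almost every element of $W$, (14) has no solution when $\sum_\ell(u-n_\ell)>uk$. This is (ii).

For (iii), taking real and imaginary parts reduces the problem to $\lambda=\sum_{i=1}^uz_i\delta_{\mathbf x^i}$, where $\mathbf z\in\mathbb R^u$ is a unit vector without zero entries. Suppose that all the images vanish, and let $\pi_\ell$ be the partition given by the values of $h_\ell$. Then (14) holds, and in addition
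$$\sum_{i\in K}z_i\,\omega_\ell(\mathbf x^i)=0\qquad\text{for every }\ell\text{ and every class }K\text{ of }\pi_\ell.$$
These are $\sum_\ell n_\ell$ further linear equations on $W$, independent of each other and of (14). We thus have $uL\ge u(k+1)$ equations in total, while $(\mathbf x^1,\dots,\mathbf x^u,\mathbf z)$ ranges over a manifold of dimension $u(k+1)-1$. The observation applies again. □

We can now establish (3).

**Theorem 7.** For every $s\ge1$, there are $(k+1)(2s+1)$ smooth measurement functions that recover all nonnegative $s$-sparse measures on $X$.

*Proof.* Apply Lemma 6 with $L=k+1$ and $t=s(k+1)+1$, and use the functions
$$\frac{\omega_\ell}{\omega_1}\,h_\ell^r,\qquad\ell\in[\![1:k+1]\!],\quad r\in[\![0:2s]\!].$$
Let $\mu\ge0$ have a support $S$ of size at most $s$. Let $\nu$ satisfy $\mathbf A\nu=\mathbf A\mu$ and $\|\nu\|_{TV}\le\|\mu\|_{TV}$. The constant $1$ is among the measurement functions, so $\|\nu\|_{TV}\le\mu(X)=\nu(X)$, which forces $\nu\ge0$.

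With $q_\ell(\tau):=\prod_{\zeta\in h_\ell(S)}(\tau-\zeta)$, we have
$$\int\frac{\omega_\ell}{\omega_1}\,q_\ell(h_\ell)^2\,d\nu=\int\frac{\omega_\ell}{\omega_1}\,q_\ell(h_\ell)^2\,d\mu=0.$$
So $\nu$ is concentrated on the set
$$Y:=\{\mathbf x\in X:h_\ell(\mathbf x)\in h_\ell(S)\text{ for all }\ell\},$$
which contains $S$. For $U\subseteq Y$ of size $u\le t$, (13) gives $(k+1)(u-s)\le ku$, that is, $u\le s(k+1)<t$. Hence $Y$ has fewer than $t$ points, and $\lambda:=(\nu-\mu)/\omega_1$ is $t$-sparse.

The measure $(h_\ell)_*(\omega_\ell\lambda)$ is supported on $h_\ell(S)$, which has at most $s$ points. Its moments of order less than $s$ vanish, so it is zero. Lemma 6(iii) gives $\nu=\mu$. □

The next two theorems use more maps and no weights. Property (13) then plays the role of expansion in the unique-neighbor argument for expander codes [13].

**Lemma 8.** Let $h_1,\dots,h_L$ be given by Lemma 6 with $t>sL$. Let $O_1,\dots,O_L$ be sets such that each point of $X$ lies in at least $2k+1$ of them. For $S\subseteq X$ of size at most $s$, the set
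$$Y:=\{\mathbf x\in X:h_\ell(\mathbf x)\in h_\ell(S)\text{ whenever }\mathbf x\in O_\ell\}$$
is finite. Moreover, for every nonempty $U\subseteq Y$, there are an index $\ell$ and a value that $h_\ell$ takes exactly once on $U\cap O_\ell$.

*Proof.* Let $U\subseteq Y$ have size $u\in[\![1:t]\!]$, and set $n:=\sum_\ell\operatorname{card}(U\cap O_\ell)\ge(2k+1)u$. The $\ell$th summand in (13) does not increase when $U$ is replaced by $U\cap O_\ell$. Therefore
$$sL\ge\sum_\ell\operatorname{card}(h_\ell(U\cap O_\ell))\ge n-ku>\frac n2\ge u.$$
This excludes $u=t$, so $Y$ has fewer than $t$ points. If every value were taken at least twice, the above sum would be at most $n/2$, which is not the case. □

The following result contains (2).

**Theorem 9.** For every $s\ge1$, there are at most $Csk\ln(e+2^kP/s)$ smooth measurement functions that recover all $s$-sparse weakly $d$-disjointed measures on $X$.

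*Proof.* Rescale so that $d=1$, and apply Lemma 6 with $L=3k+1$ and $t=sL+1$. As in [10], we work with shifted grids. Let $O_\ell$ be the set of points with no coordinate in $\ell/L+\mathbb Z$. Each coordinate rules out at most one $\ell\in[\![1:L]\!]$, so every point lies in at least $2k+1$ of these sets.

Let $\beta\ge0$ be a smooth $1$-periodic function that vanishes exactly on $\mathbb Z$, and there to infinite order. Divide the functions $\prod_i\beta(x_i-\ell/L)$ by their sum over $\ell$. This yields a smooth partition of unity $\theta_1,\dots,\theta_L$ with $\{\theta_\ell>0\}=O_\ell$.

The set $O_\ell$ is a disjoint union of open unit cubes. Let $Q_{\ell,1},\dots,Q_{\ell,N_\ell}$ be those that meet $X$. Two points in distinct cubes whose lattice indices agree modulo $2$ are at $\ell_\infty$-distance more than $1$, so $N_\ell\le2^kP$. Define $H_\ell:=j+h_\ell$ on $Q_{\ell,j}$. It maps $X\cap Q_{\ell,j}$ into $(j-1/2,j+1/2)$.

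Choose a real matrix $\mathbf M^\ell$ with at most $Cs\ln(e+N_\ell/s)$ rows for which every $s$-sparse vector of $\mathbb C^{N_\ell}$ is the unique $\ell_1$-minimizer consistent with its measurements [7, Chapters 6 and 9]. For each $\ell$, we use the functions
$$\sum_jM^\ell_{i,j}\,\theta_\ell\mathbf 1_{Q_{\ell,j}}\quad\text{for all rows }i,\qquad\text{and}\qquad\theta_\ell H_\ell^r\quad\text{for }r\in[\![0:3s-1]\!],$$
extended by zero outside the cubes. They are smooth and their number is as announced.

Let $\mu$ be $s$-sparse and weakly $d$-disjointed, with support $S$. Let $\nu$ satisfy $\mathbf A\nu=\mathbf A\mu$ and $\|\nu\|_{TV}\le\|\mu\|_{TV}$. We first determine the signs of $\nu$. Set
$$u^\ell_j:=\int_{Q_{\ell,j}}\theta_\ell\,d\mu,\qquad v^\ell_j:=\int_{Q_{\ell,j}}\theta_\ell\,d\nu.$$
Then $\mathbf u^\ell$ is $s$-sparse and $\mathbf M^\ell\mathbf u^\ell=\mathbf M^\ell\mathbf v^\ell$. Since the spikes of $\mu$ within one cube share their sign,
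$$\|\mu\|_{TV}=\sum_\ell\|\mathbf u^\ell\|_1\le\sum_\ell\|\mathbf v^\ell\|_1\le\sum_{\ell,j}\int_{Q_{\ell,j}}\theta_\ell\,d|\nu|=\|\nu\|_{TV}.$$
Equality must hold throughout, so $\mathbf v^\ell=\mathbf u^\ell$ and $|v^\ell_j|=\int_{Q_{\ell,j}}\theta_\ell\,d|\nu|$. Hence $\nu$ vanishes on the cubes that miss $S$. On each of the other cubes, $\nu=\sigma_{\ell,j}|\nu|$ with $\sigma_{\ell,j}:=\operatorname{sgn}(u^\ell_j)$.

We then locate the support of $\nu$. Fix $\ell$ and consider the at most $s$ indices $j$ for which $Q_{\ell,j}$ meets $S$. Any prescribed signs on the corresponding intervals $(j-1/2,j+1/2)$ are realized by a real polynomial of degree less than $s$. Choosing real and imaginary parts in this way, we find a complex polynomial $p$ of degree less than $s$ with $\operatorname{Re}(\sigma_{\ell,j}\,p)>0$ on the $j$th interval, for each such $j$.

Let $q$ be the monic polynomial with simple roots at the points of $H_\ell(S\cap O_\ell)$. As $pq^2$ has degree less than $3s$,
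$$0=\operatorname{Re}\int\theta_\ell\,(pq^2)(H_\ell)\,d\mu=\sum_j\int_{Q_{\ell,j}}\theta_\ell\operatorname{Re}\big(\sigma_{\ell,j}\,p(H_\ell)\big)\,q(H_\ell)^2\,d|\nu|.$$
It follows that $H_\ell(\mathbf x)\in H_\ell(S\cap O_\ell)$ for $|\nu|$-almost every $\mathbf x\in O_\ell$. On $X\cap O_\ell$, the value of $H_\ell$ determines that of $h_\ell$. So $\nu$ is supported on the finite set $Y$ of Lemma 8.

Finally, suppose that the support $U\subseteq Y$ of $\nu-\mu$ is nonempty. By Lemma 8, there are $\ell$ and $\mathbf x\in U\cap O_\ell$ such that $H_\ell$ takes the value $H_\ell(\mathbf x)$ nowhere else on $U\cap O_\ell$. The set $H_\ell(U\cap O_\ell)$ has at most $s$ points. So a polynomial $g$ of degree less than $s$ equals $1$ at $H_\ell(\mathbf x)$ and $0$ on the rest of this set. Then
$$0=\int\theta_\ell\,g(H_\ell)\,d(\nu-\mu)=\theta_\ell(\mathbf x)\,(\nu-\mu)(\{\mathbf x\})\ne0,$$
a contradiction. Thus $\nu=\mu$. □

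The question of Perles asks for more than the uniqueness in Theorem 7, since a single hyperplane must isolate the prescribed points. This can be achieved with about twice as many functions. For $X=[0,1]^k$, the next theorem embeds the open cube smoothly as an $s$-neighborly manifold.

**Theorem 10.** For every $s\ge1$, there is a polynomial map $\Phi:\mathbb R^k\to\mathbb R^{2s(2k+1)}$ that is an injective immersion on $X$ and has the following property. For each nonempty $S\subseteq X$ of size at most $s$, some affine function of $\Phi$ vanishes on $S$ and is positive on $X\setminus S$.

*Proof.* Apply Lemma 6 with $L=2k+1$ and $t=sL+1$. Let $\Phi$ have the components $h_\ell^r$ with $\ell\in[\![1:L]\!]$ and $r\in[\![1:2s]\!]$. With $q_\ell$ defined as in the proof of Theorem 7, set $F_0:=\sum_\ell q_\ell(h_\ell)^2$. Its zero set in $X$ is the finite set $Y\supseteq S$ of Lemma 8, taken with all $O_\ell=X$. It remains to remove the unwanted zeros.

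By Lemma 8, the linear map $\lambda\mapsto((h_\ell)_*\lambda)_\ell$ is injective on the real measures supported on $Y$. Its transpose is therefore onto. So there are functions $g_\ell:h_\ell(S)\to\mathbb R$ such that $\sum_\ell g_\ell(h_\ell)$ equals $0$ on $S$ and $1$ on $Y\setminus S$. By Hermite interpolation, extend each $g_\ell$ to a polynomial of degree less than $2s$ whose derivative vanishes on $h_\ell(S)$. Set $F_1:=\sum_\ell g_\ell(h_\ell)$.

Since the roots of each $q_\ell$ are simple, there are constants $K,K'$ such that
$$|F_1(\mathbf x')|\le K\sum_\ell\big(h_\ell(\mathbf x')-h_\ell(\mathbf x)\big)^2\le K'F_0(\mathbf x')$$
for all $\mathbf x'$ in a small neighborhood of a point $\mathbf x\in S$. In a small neighborhood of a point of $Y\setminus S$, we have $F_1>0$. On the rest of $X$, compactness shows that $F_0$ is bounded away from zero and that $F_1$ is bounded. So, for small $\kappa>0$, the function $F_0+\kappa F_1$ vanishes on $S$ and is positive on $X\setminus S$. It is an affine function of $\Phi$.

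The case of singletons shows that $\Phi$ is injective on $X$, and Lemma 6(i) shows that it is an immersion there. □

## 5 Necessary Number of Measurements

This section completes the proof of Theorem 1 by reduction to known lower bounds. It also shows that the term $s\ln(eP/s)$ in Theorem 5 is needed by every robust decoder when the measurements are noninflating. We use three results.

- If a real $m\times N$ matrix recovers all $2n$-sparse vectors by $\ell_1$-minimization, then $m\ge n\ln(N/(4n))/\ln9$, see [6] and [7, Theorem 10.11].
- Let $2\le s\le N$. Suppose that an $m\times N$ matrix $\mathbf M$ and a map $\Delta$ satisfy $\|\mathbf M\mathbf z\|_2\le\gamma\|\mathbf z\|_2$ and $\|\mathbf z-\Delta(\mathbf M\mathbf z+\mathbf e)\|_2\le\gamma\|\mathbf e\|_2$ for all $s$-sparse $\mathbf z$ and all $\mathbf e$. Then $m\ge c_\gamma s\ln(eN/s)$, where $c_\gamma>0$ depends only on $\gamma$. This is [5, Theorem 8] with $d=0$.
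- Let $k$ be a power of two. If a continuous map $\mathbb R^k\to\mathbb R^m$ sends any $n$ distinct points to linearly independent vectors, then $m\ge k(n-\alpha(n))+\alpha(n)$, where $\alpha(n)$ counts the ones in the binary expansion of $n$. This is Chisholm's theorem [3].

**Theorem 11.** Let $2\le s\le P$, and let $\mathbf A$ consist of $m$ continuous measurements.

(a) If $\mathbf A$ recovers all $s$-sparse $d$-disjointed measures, then $m\ge cs\ln(eP/s)$.

(b) Suppose that there are $\gamma>0$ and maps $\Delta_\varepsilon$, $\varepsilon\ge0$, such that
$$\|\mathbf A\mu\|_2\le\gamma\|\Psi\mu\|_2\qquad\text{and}\qquad\|\Psi(\mu-\Delta_\varepsilon(\mathbf y))\|_2\le\gamma\varepsilon$$
whenever $\mu$ is $s$-sparse $d$-disjointed and $\|\mathbf y-\mathbf A\mu\|_2\le\varepsilon$. Then $m\ge c_{2\gamma}\,s\ln(eP/s)$.

(c) If $X$ is the closure of its interior and $\mathbf A$ recovers all nonnegative $s$-sparse $d$-disjointed measures, then $m\ge s(k+1)$.

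(d) If $X$ has nonempty interior, $k$ is a power of two, and $\mathbf A$ recovers all nonnegative $s$-sparse measures, then $m\ge k(2s-\log_2(s+1))$.

*Proof.* Let $\mathbf M\in\mathbb R^{m\times P}$ represent $\mathbf A$ on the measures supported on a fixed $d$-disjointed set of size $P$.

(a) The matrix $\mathbf M$ recovers all $s$-sparse vectors by $\ell_1$-minimization, and in particular $m\ge s$. The first result above, with $n=\lfloor s/2\rfloor\ge s/3$, gives $3\ln(9)\,m\ge s\ln(P/(2s))$. Adding $\ln(2e)\,m\ge s\ln(2e)$ proves the claim.

(b) On the measures under consideration, $\|\Psi\mu\|_2$ is the $\ell_2$-norm of the coefficient vector. For $s$-sparse $\mathbf z,\mathbf z'$, apply $\Delta_\varepsilon$ to the midpoint of $\mathbf M\mathbf z$ and $\mathbf M\mathbf z'$, with $\varepsilon$ equal to half their distance. This gives $\|\mathbf z-\mathbf z'\|_2\le\gamma\|\mathbf M(\mathbf z-\mathbf z')\|_2$. The decoder returning an $s$-sparse vector with smallest residual therefore has error at most $2\gamma\|\mathbf e\|_2$, and the second result applies.

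(c) Since disjointedness is an open condition, the interior of $X$ contains a $d$-disjointed set of size $s$. Let $\mathbf x^1,\dots,\mathbf x^s$ range over small open balls around its points, and let $z_1,\dots,z_s$ range over $(0,\infty)$. The map sending these parameters to $\mathbf A(\sum_jz_j\delta_{\mathbf x^j})\in\mathbb R^m$ is continuous and injective on an open subset of $\mathbb R^{s(k+1)}$. Invariance of domain yields $m\ge s(k+1)$.

(d) We claim that the map $(1,a_1,\dots,a_m)$ sends any $2s+1$ distinct points of $X$ to linearly independent vectors. Otherwise, there would be a nonzero real $(2s+1)$-sparse measure $\lambda=\lambda^+-\lambda^-$ with $\lambda(X)=0$ and $\mathbf A\lambda=\mathbf 0$. The distinct nonnegative measures $\lambda^+$ and $\lambda^-$ would have the same measurements and the same norm. One of them is $s$-sparse, so this contradicts its recovery.

We now apply Chisholm's theorem on an open ball in $X$, which is homeomorphic to $\mathbb R^k$. Since $\alpha(2s+1)=\alpha(s)+1$ and $\alpha(s)\le\log_2(s+1)$, we conclude that
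$$m\ge k(2s-\alpha(s))+\alpha(s)\ge k(2s-\log_2(s+1)).\qquad\square$$
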